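# Exponentially Detectable Systems Are Not $C^2$-Dense among Detectable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust stability of moving horizon estimation (MHE) is usually proved under an exponential form of incremental input/output-to-state stability (i-IOSS). It has been suggested that this costs no generality, since exponentially stable systems are dense among asymptotically stable ones. This work shows that the corresponding statement for i-IOSS is false in the $C^2$ topology. First, we construct a smooth discrete-time i-IOSS system with two states, five inputs and one output, such that no system near it in the $C^2$ norm is exponentially i-IOSS. Second, we bound the accuracy of all estimators on every nearby system of class $C^3$. Even with known inputs, the worst-case noise-free error is not $O(1/\log t)$, and small measurement noise of size $\delta$ forces an error of order at least $(\log(1/\delta))^{-3/4}$. Third, we show that MHE with a quadratic cost and a filtering or smoothing prior is not asymptotically stable uniformly in the known inputs, for any nearby system and any horizon. A separate polynomial example shows that exponential i-IOSS with linear gains is not dense even in the $C^1$ topology.

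## I. Introduction

Incremental input/output-to-state stability (i-IOSS) [1] is the detectability property behind the stability theory of optimization-based state estimation [2]. It is necessary for the existence of a robustly globally asymptotically stable (RGAS) estimator [3]. It is also sufficient, since full information estimation (FIE) with a suitable cost is RGAS for every i-IOSS system [4].

The stability proofs for moving horizon estimation (MHE) ask for more. Hu [5] derived the RGAS of MHE from that of FIE under a contraction condition, and gave explicit designs for i-IOSS bounds that decay exponentially or as a power of time. Related designs appear in [6]–[8]. Later work assumed exponential i-IOSS [9], [10], allowed a nonlinear contraction [4], or obtained practical stability from i-IOSS alone [11].

It is therefore natural to ask how restrictive exponential i-IOSS is. Remark 3 of [5] and Remark 2 of [6] suggest that it costs no generality. They appeal to the density of exponentially stable systems among asymptotically stable ones, which they attribute to de Glas [12]; see also [13]. Other results point the same way. Asymptotically stable flows become exponentially stable after a possibly nonsmooth change of variables, in dimensions other than four and five [14]. Observability is generic for smooth invertible discrete-time systems on compact manifolds with more outputs than inputs [15]. Slowly detectable systems are easy to write down, but the obvious examples become exponentially detectable after an arbitrarily small change of the model. We know of no earlier example in which this is impossible.

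This paper gives such an example. The contributions are the following. First, we construct a smooth i-IOSS system with a $C^2$ neighborhood that contains no exponentially i-IOSS system. Both the dynamics and the sensor may be perturbed. No member of the neighborhood meets the contraction condition of [5, Theorem 2], or that of [4, Theorem 14] in the Euclidean metric. Second, for the members of class $C^3$ we prove logarithmic lower bounds on the convergence rate, along a sequence of times, and on the noise gain. These bounds apply to every estimator, and they also exclude the power-law class of [5]–[7]. Third, we show that the failure is not limited to the sufficient conditions. On every i-IOSS member, MHE with a quadratic cost and a filtering or smoothing prior is unstable for every horizon, under suitable known inputs and without disturbances.

Section II fixes the notation. Section III constructs the system, and Section IV proves the lower bounds for its neighbors. Section V treats MHE. Section VI gives a polynomial example for the version of exponential i-IOSS with linear gains. Section VII discusses the limits of the results, and Section VIII concludes.

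## II. Notation and Preliminaries

We write $\mathbb I_{a:b}$ for the integers from $a$ to $b$, $|\cdot|$ for the Euclidean norm, and $\|\boldsymbol x_{a:b}\|=\max_{a\le\tau\le b}|x_\tau|$. The classes $\mathcal K$, $\mathcal L$ and $\mathcal{KL}$ have their usual meanings, and smooth means $C^\infty$. Consider

$$x_{t+1}=f(x_t,w_t),\qquad y_t=h(x_t)+v_t. \tag{1}$$

The input $w_t$ may contain known and unknown parts. Given sets $\mathbb X$ and $\mathbb W$, a trajectory is understood to have states in $\mathbb X$ and inputs in $\mathbb W$.

**Definition 1.** (i-IOSS) The system is i-IOSS on $\mathbb X\times\mathbb W$ if there are $\beta\in\mathcal{KL}$ and $\alpha_1,\alpha_2\in\mathcal K$ such that any two trajectories $(\boldsymbol x,\boldsymbol w)$ and $(\boldsymbol z,\boldsymbol w')$ satisfy

$$|x_t-z_t|\le\beta(|x_0-z_0|,t)+\alpha_1(\|\boldsymbol w_{0:t-1}-\boldsymbol w'_{0:t-1}\|)+\alpha_2(\|h(\boldsymbol x_{0:t})-h(\boldsymbol z_{0:t})\|). \tag{2}$$

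As in [5], it is *exp-i-IOSS* if one can take $\beta(\rho,t)=\alpha(\rho)\varrho^t$ with $\alpha\in\mathcal K$ and $0<\varrho<1$. It is exp-i-IOSS *with linear gains* if, in addition, $\alpha$, $\alpha_1$ and $\alpha_2$ are linear.

**Definition 2.** (Ambiguity) A *twin* is a pair of trajectories $(\boldsymbol x,\boldsymbol z)$ with a common input. For compact $\mathbb X$ and $\mathbb W$, let

$$D(t,\delta)=\sup\{|x_t-z_t|:\ (\boldsymbol x,\boldsymbol z)\text{ is a twin on }\mathbb I_{0:t},\ \|h(\boldsymbol x_{0:t})-h(\boldsymbol z_{0:t})\|\le\delta\}.$$

This is nonincreasing in $t$, and its limit is denoted by $D(\infty,\delta)$.

An i-IOSS system satisfies

$$D(t,\delta)\le\beta(\operatorname{diam}\mathbb X,t)+\alpha_2(\delta). \tag{3}$$

Moreover, the two members of such a twin can produce identical measurements with noise at most $\delta/2$. Hence every estimator, even one that knows the input, has a worst-case error of at least $D(t,\delta)/2$ at that noise level.

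## III. Construction of a Detectable System

The state is $x=(\xi,\eta)\in\mathbb R^2$ and the output map is $h(x)=\eta$. Two distinct states with the same output have the form $(c\pm s,\eta)$ with $s>0$. We call $c$ their *center* and $s$ their *spread*.

The input will select one of three operations on $(c,s)$: apply a planar map, require the point to lie on a given curve, or reposition the point. The curves are of two kinds, called sources and tests. If the maps carry a point of a source onto a test, that point can be repositioned and circulate forever without being detected. Detectability therefore forbids certain curves from crossing. Since this applies to perturbed systems too, it will control them at scales far below the size of the perturbation.

### A. Curves and maps

Let $a(s)=e^{-1/s^2}$, with $a(0)=0$, and let $b=a^{12}$. Define four *sources* and seven *tests*, viewed as graphs of $c$ over $s$, by

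$$(\gamma_1,\dots,\gamma_4)=(0,\ 2b,\ 10a,\ 19a),$$

$$(U_1,\dots,U_7)=(-b,\ b^6,\ 2b-b^6,\ 3b,\ 15a,\ 19a+b^6,\ 22a).$$

For small $s>0$ they are ordered as

$$U_1<\gamma_1<U_2<U_3<\gamma_2<U_4<\gamma_3<U_5<\gamma_4<U_6<U_7. \tag{4}$$

With $a$ and $b$ evaluated at $s$, put

$$P=(c-b)(c-5a)(c-10a)(c-15a)(c-20a),\qquad Q=(c-10a)^2-2a^2,$$

$$F(c,s)=(c-P,\ (1-b^6)s),\qquad E(c,s)=(c,s),$$

$$G_1(c,s)=(Q,\ 2s/3),\qquad G_2(c,s)=(Q,\ 2s).$$

These maps are smooth. Their first components are even in $s$ and their second components are odd in $s$.

From now on, $r>0$ is a fixed, sufficiently small constant. Over $0<s\le2r$, define the bands

$$B_1=\{0\le c\le2b\},\qquad B_2=\{9a\le c\le11a\},\qquad B_3=\{19a\le c\le21a\}.$$

The words above, below and between refer to strict inequalities in $c$.

**Lemma 1.** (Separation)

a) $F$ maps each band into itself. The set $F(B_1)$ lies between $U_2$ and $U_3$, the band $B_2$ lies between $U_4$ and $U_5$, and $F(B_3)$ lies between $U_6$ and $U_7$.

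b) $G_1(B_2)$ and $G_2(B_2)$ lie below $U_1$. The set $G_1(B_1\cup B_3)$ lies above $U_7$, and $G_2(B_1\cup B_3)$ lies between $U_4$ and $U_5$.

In particular, no test contains a point $HF^n(\gamma_i(s),s)$ with $H\in\{E,G_1,G_2\}$, $n\ge0$ and $0<s\le2r$.

*Proof:* a) On the boundary curves of the bands, each factor of $P$ has modulus at least $b$. Counting signs gives $P\le-b^5$ on each lower boundary $\gamma^-$ and $P\ge b^5$ on each upper boundary $\gamma^+$. For small $r$, the function $c\mapsto c-P$ is increasing on the bands. Thus $(c',s')=F(c,s)$ satisfies

$$\gamma^-(s)+b(s)^5\le c'\le\gamma^+(s)-b(s)^5.$$

The boundaries are 1-Lipschitz, $0<s-s'\le b(s)^6$, and $b^5>2b^6$. It follows that

$$\gamma^-(s')+b(s')^6<c'<\gamma^+(s')-b(s')^6,$$

which gives a).

b) The ratio $Q/a^2$ belongs to $[-2,-1]$ on $B_2$ and to $[79,119]$ on $B_1\cup B_3$. In terms of the new spread $s'$, the number $a(s)^2$ equals $a(s')^{8/9}$ for $G_1$ and $a(s')^8$ for $G_2$. The claims follow because, for small $a$,

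$$3a^{12}<a^8,\qquad119a^8<15a,\qquad22a<a^{8/9}.$$

The last statement follows from a), b) and (4), since the sources lie in the bands. ∎

### B. The system

Consider the following directed graph with vertices $0,1,2,3$ and sixteen edges. Each edge carries a map or a curve.

| From | To | Edges |
|---|---|---|
| 0 | 0 | the map $F$ |
| 0 | 1 | the maps $E$, $G_1$, $G_2$ |
| 1 | 2 | the tests $U_1,\dots,U_7$ |
| 2 | 3 | the reset map $R(c,s)=(\mu,\lambda s)$ |
| 3 | 0 | the sources $\gamma_1,\dots,\gamma_4$ |

Number the edges by $e\in\mathbb I_{1:16}$, and let edge $e$ lead from $i_e$ to $j_e$.

Let $\sigma:\mathbb R\to\mathbb R$ be smooth, odd, nondecreasing and 1-Lipschitz, equal to the identity on $[-1,1]$ and constant on $[2,\infty)$. Put $\sigma_\rho(\xi)=\rho\,\sigma(\xi/\rho)$. For an input $w=(w^1,\dots,w^5)$, set

$$\ell=\sigma_{10r}(w^2),\qquad m=\sigma_{10r}(w^3),\qquad\mu=\sigma_{10r}(w^4),\qquad\lambda=\sigma_{10}(w^5).$$

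Let $\bar\xi=\sigma_r(\xi)$ on source edges and $\bar\xi=\sigma_{10r}(\xi)$ on all other edges. If edge $e$ carries a map $H=(H^c,H^s)$, define

$$\phi_e=H^c(m,\bar\xi-m)+H^s(m,\bar\xi-m),\qquad\psi_e=(\bar\xi-m)^2.$$

If it carries a curve $\gamma$, let $\zeta$ be the inverse near zero of $s\mapsto\gamma(s)+s$, and define

$$\phi_e=\bar\xi,\qquad\psi_e=\zeta(\bar\xi)^2.$$

Take two values $\bar\xi=c\pm s$ with $s>0$. On a map edge, they give the same $\psi_e$ exactly when $m=c$, and then $\phi_e$ sends them to $H^c(c,s)\pm H^s(c,s)$. On a curve edge, they give the same $\psi_e$ exactly when $c=\gamma(s)$, because $\gamma$ is even.

Choose smooth functions $\theta_1,\theta_2,\theta_3:\mathbb R^2\to[0,1]$ with compact support in $(-\frac14,\frac14)^2$. Require $\theta_1=1$ on the support of $\theta_2$, $\theta_2=1$ on the support of $\theta_3$, and $\theta_3=1$ on $[-\frac18,\frac18]^2$. The *cell* of edge $e$ is the set where $|\eta-i_e|<\frac14$ and $|w^1-e|<\frac14$. On this cell, evaluate each $\theta_l$ at $(\eta-i_e,w^1-e)$ and put

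$$f(x,w)=\Big(\theta_2\phi_e,\ \ \theta_1\big(j_e+\tfrac12\big)-\tfrac12\theta_3+\theta_2(\ell+\psi_e)\Big). \tag{5}$$

Outside the cells, put $f=0$. The resulting smooth system, with $h(x)=\eta$, is denoted by $\Sigma$.

For small $r$ we have $|\phi_e|\le\frac18$ and $|\ell+\psi_e|\le\frac18$. Through the end of Section V, let

$$\mathbb X=[-20,20]^2,\qquad\mathbb W=[-20,20]^5.$$

Then $f$ takes its values in $\mathbb X$, and it is unchanged when its argument is projected onto $\mathbb X\times\mathbb W$.

**Theorem 1.** (Detectability of $\Sigma$) The system $\Sigma$ is i-IOSS on $\mathbb R^2\times\mathbb R^5$.

*Proof:* By Lemma 6 in the Appendix, it suffices to show that $D(t,0)\to0$. Take a twin with equal outputs on $\mathbb I_{0:t}$ and $x_t\ne z_t$. Its members differ at all earlier times, and they share the values of $\theta_1,\theta_2,\theta_3$.

Every step takes place in a cell and has $\theta_2>0$, since otherwise the two states would merge. If $0<\theta_2<1$, then $\theta_1=1$ and $\theta_3=0$. The next output is then within $\frac18$ of $j_e+\frac12$, so the next step lies outside all cells. Thus $\theta_2=1$ at every step except possibly the last. When $\theta_2=1$, the next output lies in $[j_e-\frac18,j_e+\frac58]$, so the next edge must start at $j_e$. The first $t-1$ steps therefore form a walk in the graph. Each acts on the saturated pair as described above.

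After a source edge, the pair lies on that source with $0<s\le2r$. Its subsequent images under $F^n$ and then $E$, $G_1$ or $G_2$ satisfy $|c|+s\le10r$, so saturation does not affect them. By Lemma 1, the walk contains no test after a source. It consequently has at most five edges other than $F$, and its $F$ edges form at most two runs. One run has length at least $(t-6)/2$.

An $F$ edge replaces $s$ by $\bar s(1-b(\bar s)^6)$, where $\bar s\le\min\{s,20r\}$. The map $s\mapsto s(1-b(s)^6)$ is increasing on $[0,20r]$, and its iterates decrease to zero. So the spread at the end of the long run tends to zero as $t\to\infty$, uniformly over the twins. Later $F$ edges do not increase the spread. Each of the at most six other steps multiplies it by at most the Lipschitz constant of $f$. Hence $D(t,0)\to0$. ∎

## IV. Slow Detectability of the Nearby Systems

Let $\mathcal U_\varepsilon$ be the set of systems $(\tilde f,\tilde h)$ of class $C^2$ such that

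$$\|\tilde f-f\|_{C^2(\mathbb X\times\mathbb W)}+\|\tilde h-h\|_{C^2(\mathbb X)}<\varepsilon.$$

Fix a member of class $C^k$, with $k\in\{2,3\}$, and let $D$ denote its ambiguity. We impose finitely many smallness conditions on $\varepsilon$, all depending only on $\Sigma$. The notation $\tilde H\approx H$ means that $\tilde H-H\to0$ in $C^1$ as $\varepsilon\to0$, uniformly over $\mathcal U_\varepsilon$.

The map $x\mapsto(\xi,\tilde h(x))$ is $C^2$-close to the identity. It is therefore a $C^k$ change of coordinates whose image contains $[-10,10]^2$. It preserves $\xi$ and changes distances by at most one percent. In the new coordinates the output is exactly $\eta$, and the transition map, still written $\tilde f$, tends to $f$ in $C^2$ on $[-10,10]^2\times\mathbb W$.

In these coordinates, write $[c,s;\vartheta]_j$ for the pair of states $(c\pm s,\ j\pm s\vartheta)$, and put $[c,s]_j=[c,s;0]_j$. An arrow between two pairs means that some common input in $\mathbb W$ takes the first to the second in one step. Distances between states are always measured in the original coordinates, so a pair of spread $s$ has distance at least $2s$. Put $\mathbb B=[-r,r]^2$.

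**Lemma 2.** (Perturbed edges) For small $\varepsilon$, the following hold.

a) For each $H\in\{F,E,G_1,G_2\}$, there is a $C^{k-1}$ map $\tilde H\approx H$ on $\mathbb B$ with $[p]_0\to[\tilde Hp]_j$, where $j$ is the end of the edge of $H$. Also, $(\tilde H^s-H^s)/s\to0$ uniformly as $\varepsilon\to0$.

b) There are $C^{k-1}$ functions $\tilde\gamma_i\approx\gamma_i$ on $[-r/3,r/3]$ with the following property. For $0<s\le r/3$, we have $[c',s']_3\to[\tilde\gamma_i(s),s]_0$ for some $|c'|\le r$ and $s'/s\in[0.99,1.01]$.

c) There are smooth functions $\Phi_j$ on $\mathbb B$ with the sign of $c-U_j(s)$ and with $\frac32\le\partial_c\Phi_j\le\frac52$, and $C^{k-1}$ functions $\tilde\Phi_j\approx\Phi_j$ with $|\tilde\Phi_j|\le1$. For $p=(c,s)\in\frac12\mathbb B$ with $s>0$, we have $[p]_1\to[c',s';\tilde\Phi_j(p)]_2$ for some $(c',s')\in\mathbb B$ with $s'/s\in[0.99,1.01]$.

d) If $(c,s)\in\mathbb B$, $s>0$ and $|\vartheta|\le1$, then $[c,s;\vartheta]_2\to[c',s']_3$ whenever $|c'|\le r$ and $s'/s\in[\frac15,5]$.

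*Proof:* Fix an edge $e$ and set $w^1=e$. The images of the states $[c,s;\vartheta]_{i_e}$ are $M\pm sJ$, where $M=(M_1,M_2)$ is their mean and

$$J=(J_1,J_2)=\frac12\int_{-1}^1\partial_x\tilde f\big((c+\tau s,\ i_e+\tau s\vartheta),w\big)\binom1\vartheta\,d\tau.$$

Both $M$ and $J$ are $C^{k-1}$ in all variables, including at $s=0$, and they are $C^1$-close to their values for $\Sigma$. In the ranges used below, no saturation is active and (5) reduces to $f=(\phi_e,\ j_e+\ell+\psi_e)$. Unused inputs are set to zero, and $\vartheta=0$ except in d).

We use the following standard form of the implicit function theorem. Suppose that an equation has a $C^1$ family of solutions over a compact parameter set, with invertible Jacobian in the unknowns. Then each $C^1$-close equation has a $C^1$-close family of solutions, which is as smooth as that equation.

For a) and d), solve $M_2=j_e$, $J_2=0$ for $(\ell,m)$. For $\Sigma$ these equations are

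$$\ell+(c-m)^2+s^2=0,\qquad2(c-m)=0,$$

and their Jacobian is invertible. The resulting pair is $[M_1,sJ_1]_{j_e}$. For $\Sigma$ we have $M_1=H^c$ and $J_1=H^s/s$, which gives a). On the reset edge, $(\mu,\lambda)\mapsto(M_1,J_1)$ is continuous and uniformly close to the identity on $[-2r,2r]\times[0,6]$. By Brouwer's theorem its image contains $[-r,r]\times[\frac15,5]$, which gives d).

On an edge carrying a curve $\gamma$, the values for $\Sigma$ are $M_1=c$, $J_1=1$ and

$$J_2=\big(\zeta(c+s)+\zeta(c-s)\big)\cdot\frac12\int_{-1}^1\zeta'(c+\tau s)\,d\tau. \tag{6}$$

This has the sign of $c-\gamma(s)$. Since $\gamma$ and all its derivatives vanish at zero, (6) is $C^1$-close to $2c$ for small $r$.

For b), solve $M_2=0$, $J_2=0$ for $(\ell,c)$, with parameter $|s|\le r/2$. The Jacobian is again invertible. The image curve $(M_1,sJ_1)$ is $C^1$-close to $(\gamma_i(s),s)$, and $J_1$ is close to one. Reparametrizing this curve by its second coordinate gives $\tilde\gamma_i$.

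For c), let $\Phi_j$ be the function (6) for $\gamma=U_j$. Solve $M_2=2$ for $\ell$ and put $\tilde\Phi_j=J_2/J_1$. The image pair is $[M_1,sJ_1;J_2/J_1]_2$, as required. ∎

Put $p_i(s)=(\tilde\gamma_i(s),s)$, $r_1=r/6$ and $r_2=r/18$.

**Lemma 3.** (Closing a cycle) Let $Z\in\{\tilde E,\tilde E\tilde F,\tilde G_1,\tilde G_2\}$, $i\in\mathbb I_{1:4}$, $j\in\mathbb I_{1:7}$, $0<s\le r_1$ and $s\le s^+\le2s$. There is a twin from $[p_i(s)]_0$ to $[p_i(s^+)]_0$ with four steps, or five if $Z=\tilde E\tilde F$. Along it, the states are at distance at least $s$, and the outputs differ by at most $6s|\tilde\Phi_j(Zp_i(s))|$.

*Proof:* Apply $Z$ and then test $j$, using Lemma 2a) and c). The spread is now between $0.6s$ and $2.2s$. By Lemma 2d), the reset can reach the pair that Lemma 2b) takes to $[p_i(s^+)]_0$. All spreads along the way exceed $s/2$. The outputs differ only immediately after the test, where the difference is twice the spread times $|\tilde\Phi_j(Zp_i(s))|$. ∎

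To compare all curves at vertex 0, define

$$K_l=\tilde E^{-1}\tilde G_l\ \text{ on }\tfrac15\mathbb B,\qquad S_j=\tilde\Phi_j\circ\tilde E\ \text{ on }\tfrac12\mathbb B,\qquad d_i(c,s)=c-\tilde\gamma_i(s).$$

These are $C^{k-1}$, with $K_l\approx G_l$ and $1\le\partial_cS_j\le3$. For small $r$ and then small $\varepsilon$, we have on $[-r/5,r/5]\times[0,r_2]$

$$|\partial_c(d_1\circ K_l)|\le\tfrac12,\qquad\tfrac12\le\partial_c(d_i\circ\tilde F)\le2. \tag{7}$$

Indeed, for $\Sigma$ these derivatives are $2(c-10a)$ and $1-\partial_cP$. By Lemma 2a), the spread is multiplied by a factor in $[0.6,0.7]$ under $K_1$, in $[1.9,2.1]$ under $K_2$ or $\tilde G_2$, and in $[0.9,1.1]$ under $\tilde F$.

**Lemma 4.** (Detectability preserves order) Suppose that $D(\infty,0)=0$. Then $\tilde\gamma_1<\tilde\gamma_2<\tilde\gamma_3<\tilde\gamma_4$ on $(0,r_1]$. For $0<s\le r_2$, writing $p_i=p_i(s)$,

$$d_1(\tilde Fp_1)>0,\qquad d_2(\tilde Fp_2)<0,\qquad d_4(\tilde Fp_4)>0, \tag{8}$$

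$$d_1(K_lp_3)<0,\qquad d_4(K_1p_i)>0,\qquad d_2(K_2p_i)>0\qquad(l=1,2;\ i=1,4). \tag{9}$$

*Proof:* If $\tilde\Phi_j(Zp_i(s))=0$ for some choice in Lemma 3, then $s^+=s$ gives a periodic twin with distinct states and equal outputs. This contradicts $D(\infty,0)=0$. So each of the finitely many continuous functions $s\mapsto\tilde\Phi_j(Zp_i(s))$ has a constant sign on $(0,r_1]$.

At the single value $s=r_1$, the corresponding numbers for $\Sigma$ are nonzero by Lemma 1. For small $\varepsilon$ the perturbed signs agree with them there, and hence on all of $(0,r_1]$. Thus the signs of $S_j$ at $p_i$, $\tilde Fp_i$ and $K_lp_i$ are those given by (4) and Lemma 1.

Since $S_j$ increases with $c$, it orders any two points of equal spread at which it has opposite signs. The tests $j=2,4,5$ give the order of the sources. For $s\le r_2$, each image point in (8) and (9) has spread $s'\le r_1$, so it can be compared with the source points of spread $s'$. The tests $j=2,3,6$ give the three inequalities in (8), and $j=1,7,4$ give those in (9). ∎

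Define the widths

$$g=\tilde\gamma_4-\tilde\gamma_1,\qquad g_0=\tilde\gamma_2-\tilde\gamma_1,\qquad\bar g(s)=\sup_{0<s'\le s}g(s').$$

By (9), $K_1$ folds the region between $\tilde\gamma_1$ and $\tilde\gamma_4$ across itself. A map with bounded second derivatives folds an interval of length $g$ into one of length $O(g^2)$. This tension between smoothness and small horseshoes is familiar from entropy theory [16]. Here it forces the region to be very thin.

**Lemma 5.** (Thinness) Suppose that $D(\infty,0)=0$.

a) For every $N\ge1$, $\bar g(s)=o(s^N)$ as $s\to0$.

b) $g_0(s)=o(\bar g(s))$ as $s\to0$.

c) If $k=3$, then $\bar g(s)\le\exp(-s^{-4/3})$ for all small $s>0$.

*Proof:* Let $\varpi$ be the minimum of $\frac12$ and a common nondecreasing modulus of continuity of $\partial_c(d_1\circ K_l)$, $l=1,2$. If $k=3$, we may take $\varpi(\rho)\le C\rho$, where $C\ge1$ may depend on the system.

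Fix $s\in(0,r_2]$ and put $\Psi(c)=d_1(K_l(c,s))$. By Lemma 4, $\Psi$ is positive at $\tilde\gamma_1(s)$ and $\tilde\gamma_4(s)$, and negative at $\tilde\gamma_3(s)$. It therefore has a negative interior minimum, where $\Psi'=0$. Together with (7), this gives $|\Psi'|\le\varpi(g(s))$ on the interval. Consequently

$$d_1(K_lp_4(s))\le g(s)\varpi(g(s)).$$

Let $\kappa_l(s)$ be the spread of $K_lp_4(s)$. By (9), the left side exceeds $g(\kappa_1(s))$ for $l=1$, and it exceeds $g_0(\kappa_2(s))$ for $l=2$. By continuity and the bounds on the spread factors, $\kappa_1((0,s])$ contains $(0,0.6s]$, and $\kappa_2((0,s])$ contains $s$. Hence

$$\max\{\bar g(0.6s),\ g_0(s)\}\le\bar g(s)\varpi(\bar g(s)). \tag{10}$$

Since $\varpi\le\frac12$, we first obtain $\bar g(s)\to0$. Then (10) gives b), and also $\bar g(0.6s)/\bar g(s)\to0$, which implies a).

If $k=3$, then $C\bar g(0.6s)\le(C\bar g(s))^2$. Choose $s_\circ$ with $C\bar g(s_\circ)\le e^{-1}$. Induction gives $\bar g(0.6^ns_\circ)\le\exp(-2^n)$. Claim c) follows because $\log2/\log(5/3)>4/3$. ∎

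The values $S_2(p_1(s))$ and $S_2(p_4(s))$ have opposite signs, so $|S_2(p_1(s))|\le3g(s)$. Thus, when $D(\infty,0)=0$, the cycle of Lemma 3 with $Z=\tilde E$, $i=1$ and $j=2$ has output difference at most

$$18s\,g(s)\le\bar g(s),\qquad0<s\le r_2. \tag{11}$$

We can now prove the main result.

**Theorem 2.** (Slow detectability throughout a neighborhood) There is $\varepsilon>0$ such that every system in $\mathcal U_\varepsilon$ has the following properties.

a) $D(t,0)^{1/t}\to1$. For every $N\ge1$, $D(\infty,\delta)\ge\delta^{1/N}$ for all small $\delta>0$.

b) If the system satisfies (2) on $\mathbb X\times\mathbb W$, then for every integer $T\ge1$ there are arbitrarily small $\rho>0$ with $\beta(\rho,T)\ge\frac32\rho$.

c) If the system is of class $C^3$, then

$$\limsup_{t\to\infty}D(t,0)\log t=\infty,$$

and $D(\infty,\delta)\ge(\log(1/\delta))^{-3/4}$ for all small $\delta>0$.

*Proof:* If $D(\infty,0)>0$, then a) and c) are immediate, and b) is vacuous by (3). Assume therefore that $D(\infty,0)=0$.

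*(i) Noise gains.* Repeating the cycle in (11) with $s^+=s$ gives $D(\infty,\bar g(s))\ge s$. Take $s=\delta^{1/N}$ and use Lemma 5a), or take $s=(\log(1/\delta))^{-3/4}$ and use Lemma 5c). This proves both assertions about $D(\infty,\delta)$.

*(ii) Trapped orbits.* Let

$$\mathcal H=\{(c,s):\ 0<s\le r_2,\ \tilde\gamma_1(s)<c\le\tilde\gamma_2(s)\}.$$

Let $p\in\mathcal H$ have spread $s$, and put $p'=\tilde Fp$. By (7), (8) and the mean value theorem,

$$d_1(p')>A_1d_1(p)>0,\qquad d_2(p')<0,\qquad0<-d_4(p')<-A_4d_4(p). \tag{12}$$

Here $A_i\in[\frac12,2]$ is the value of $\partial_c(d_i\circ\tilde F)$ at a point of the segment from $p$ to $p_i(s)$. In particular, $p'\in\mathcal H$ whenever its spread is at most $r_2$.

Choose $t_0$ with $D(t_0,0)\le r_2$, and put $r_3=2^{-t_0}r_2$. Consider an orbit $q_t=(c_t,s_t)=\tilde F^tq_0$ with $q_0\in\mathcal H$ and $s_0\le r_3$. For $t\le t_0$, we have $s_t\le1.1^tr_3\le r_2$. If $q_0,\dots,q_{t-1}\in\mathcal H$, then the orbit up to time $t$ represents a twin with equal outputs, so

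$$2s_t\le D(t,0). \tag{13}$$

By induction, the orbit stays in $\mathcal H$, satisfies (13) for all $t$, and has $s_t\to0$.

*(iii) No exponential rate.* By (12), $\bar g(s_t)\ge d_1(q_t)\ge2^{-t}d_1(q_0)$. Lemma 5a) then gives

$$s_t\ge\big(2^{-t}d_1(q_0)\big)^{1/N}$$

for every $N$ and all large $t$. Hence $s_t^{1/t}\to1$, and (13) completes the proof of a).

*(iv) No contraction.* Fix $T\ge1$. By (iii), $s_{t+T-1}\ge0.9s_t$ for infinitely many $t$. For such $t$, start from $[q_t]_0$, apply $\tilde F$ exactly $T-1$ times, and then apply $\tilde G_2$. This twin has equal outputs. Its initial distance is at most $2.1s_t$, and its final distance is at least $2\cdot1.9\cdot0.9\,s_t$. The ratio exceeds $\frac32$, so (2) gives b).

*(v) Logarithmic rate.* Let $k=3$ and suppose, for a contradiction, that $D(t,0)\le C_0/\log t$ for all $t\ge2$. On $\mathcal H$, define the ratio

$$\Lambda(p)=\frac{d_1(p)}{-d_4(p)}>0.$$

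By (12), $\Lambda(p')\ge(A_1/A_4)\Lambda(p)$. We show that these factors have a product bounded away from zero. Below, $C$ denotes constants that depend on the system but not on the orbit.

Let $s$ and $s'$ be the spreads of $p$ and $p'$. The functions $d_i\circ\tilde F$ are $C^2$, and $d_1\circ\tilde F-d_4\circ\tilde F=g\circ\tilde F^s$. Therefore

$$|A_1-A_4|\le C\big(g(s)+|g'(s')|\big).$$

For $0<\tau<s'$, Taylor's formula at $s'-\tau$ gives $|g'(s')|\le\bar g(s')/\tau+C\tau$. By Lemma 5a), we may take $\tau=\sqrt{\bar g(s')}$ when $s'$ is small. This gives $|g'(s')|\le C\sqrt{\bar g(s')}$, and the same bound holds on all of $(0,r_2]$ after enlarging $C$. Consequently

$$|\log(A_1/A_4)|\le C\Big(\sqrt{\bar g(s)}+\sqrt{\bar g(s')}\Big).$$

By (13) and Lemma 5c), uniformly over the orbits of (ii),

$$\sqrt{\bar g(s_t)}\le\exp\Big(-\tfrac12(\log t/C_0)^{4/3}\Big)\le t^{-2}$$

for all large $t$. This is summable. Hence there is $C_1>0$ such that

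$$\Lambda(q_t)\ge C_1\Lambda(q_0) \tag{14}$$

for all these orbits and all $t$.

Choose $q\in\mathcal H$ of spread at most $r_3/2$. The set $\mathcal H\cap\{s\le r_3\}$ is path connected, so it contains a compact path $\Gamma$ from $q$ to $\tilde Fq$. The union $\bigcup_{t\ge0}\tilde F^t(\Gamma)$ is connected and contains points of arbitrarily small spread. It therefore contains a point of every sufficiently small spread. By (14) and the compactness of $\Gamma$, the ratio $\Lambda$ is bounded below on this union by some $C_2>0$. Since the union lies in $\mathcal H$,

$$\frac{g_0(s)}{g(s)-g_0(s)}\ge C_2\qquad\text{for all small }s>0. \tag{15}$$

On the other hand, $g$ is continuous and positive for $s>0$ and tends to zero at the origin. So there are arbitrarily small $s>0$ with $g(s)=\bar g(s)$. Along these values, $g_0(s)/g(s)\to0$ by Lemma 5b). This contradicts (15) and completes the proof. ∎

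By (3), no member of $\mathcal U_\varepsilon$ is exp-i-IOSS or has a Hölder output gain $\alpha_2$. No member of class $C^3$ admits a bound $\beta(\rho,t)=c_1\rho^{a_1}(t+1)^{-b_1}$. The latter statement covers every polynomial or smooth neural network model that approximates $\Sigma$ closely enough in $C^2$, and it needs no bound on the third derivatives. Since $\Sigma$ is smooth and i-IOSS, density also fails in every finer topology, including $C^\infty$.

*Remark 1.* The hypotheses of [5, Theorem 2] imply that (2) holds with $\beta(\rho,T)<\rho$ for some $T$ and all small $\rho>0$. The same is true of [4, Theorem 14] in the Euclidean metric, after inverting the $\mathcal K_\infty$ function on the left of the bounds used there. Theorem 2b) shows that these hypotheses fail throughout $\mathcal U_\varepsilon$, for every horizon.

## V. Instability of MHE

Let a system in $\mathcal U_\varepsilon$ be driven by a known input $u_t$ plus an unknown disturbance. Given a horizon $T\ge1$, put $t'=\max\{0,t-T\}$. At time $t$, MHE solves

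$$\begin{aligned}\min\ \ &V_{t-t'}(\chi_{t'}-\bar x_{t'},\ \boldsymbol\omega_{t':t-1},\ \boldsymbol\nu_{t':t})\\ \text{subject to}\ \ &\chi_{\tau+1}=\tilde f(\chi_\tau,u_\tau+\omega_\tau),\qquad y_\tau=\tilde h(\chi_\tau)+\nu_\tau,\\ &\chi_\tau\in\mathbb X,\quad u_\tau+\omega_\tau\in\mathbb W,\quad|\omega_\tau|\le M_w,\quad|\nu_\tau|\le M_v,\end{aligned} \tag{16}$$

where $M_w,M_v\in(0,\infty]$ and the original coordinates are used. The estimate $\hat x_t$ is the final state of any minimizer.

**Assumption 1.** Each $V_n$, $n\in\mathbb I_{0:T}$, is continuous. There are constants $c_1,c_2,\pi>0$ such that $c_1|Y|^\pi\le V_n(Y)\le c_2|Y|^\pi$, where $Y$ stacks all the arguments. For $t>T$, the prior $\bar x_{t-T}$ is the estimate of $x_{t-T}$ produced by an earlier instance of (16).

The assumption admits filtering and smoothing priors. It covers all positive definite quadratic costs, with or without time discounting, and the quadratic costs with max terms used in [5].

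**Theorem 3.** (Instability for every horizon) Let $\varepsilon$ be as in Theorem 2, and let a system in $\mathcal U_\varepsilon$ satisfy $D(\infty,0)=0$, as every i-IOSS member does. For every $T\ge1$ and every MHE satisfying Assumption 1, there is $s_*>0$ with the following property. There are arbitrarily small initial errors $|x_0-\bar x_0|$ for which, under a suitable known input and without disturbances, $|x_t-\hat x_t|\ge s_*$ at some time $t$.

*Proof:* Let $s_*\in(0,r_2]$, to be chosen below, and let $n\ge1$. Start from $[p_1(2^{-n}s_*)]_0$ and concatenate $n$ cycles of the type in (11), each with $s^+=2s$. This gives a twin $(\boldsymbol x,\boldsymbol z)$ on $\mathbb I_{0:4n}$. With $\rho_t=2^{t/4-n}s_*$, it satisfies

$$|x_0-z_0|\le3\cdot2^{-n}s_*,\qquad|x_{4n}-z_{4n}|\ge2s_*,\qquad|\tilde h(x_t)-\tilde h(z_t)|\le\bar g(\rho_t).$$

Let $\boldsymbol u$ be its input, let $\boldsymbol x$ be the true trajectory, and set $\bar x_0=z_0$.

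Let $\Delta_t$ be the largest distance $|\chi_\tau-z_\tau|$ occurring in the minimizers computed up to time $t$, with $\Delta_{-1}=0$. If $\bar g(s_*)\le M_v$, then $\boldsymbol z$ with $\boldsymbol\omega=0$ is feasible in (16). Its stacked argument has norm at most $\Delta_{t-1}+\sqrt{T+1}\,\bar g(\rho_t)$. By Assumption 1, the norm of the optimal argument is at most $(c_2/c_1)^{1/\pi}$ times this number. Since $\tilde f$ is Lipschitz on $\mathbb X\times\mathbb W$, it follows that

$$\Delta_t\le C\big(\Delta_{t-1}+\bar g(\rho_t)\big),$$

where $C\ge1$ depends only on the system, the horizon and the cost.

Choose $N\ge2$ with $2^{N/4}\ge2C$. By Lemma 5a), we can choose $s_*$ such that $\bar g(s)\le s^N$ on $(0,s_*]$, $s_*^N\le M_v$ and $2Cs_*^N\le s_*$. Induction gives $\Delta_t\le2C\rho_t^N$. Therefore

$$|x_{4n}-\hat x_{4n}|\ge2s_*-\Delta_{4n}\ge s_*.$$

The initial error tends to zero as $n\to\infty$, while $s_*$ is fixed. ∎

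For the remaining members of $\mathcal U_\varepsilon$ we have $D(\infty,0)>0$, and then no estimator converges uniformly. Thus an MHE satisfying Assumption 1 is never RGAS uniformly in the known input on a member of $\mathcal U_\varepsilon$. Theorem 3 makes no claim about costs or priors outside Assumption 1.

## VI. A Polynomial Example

Results on robust exponential stability, such as those in [9], [10], use exp-i-IOSS with linear gains. For this stronger property, a short argument excludes density even in $C^1$. It uses two classical facts. The curve $\{(x^2,x^3):x\in\mathbb C,\ |x|=1\}$ is a trefoil knot in the sphere of radius $\sqrt2$ [17]. The trefoil does not bound a smooth properly embedded disc in the four-dimensional ball [18].

Identify $\mathbb R^2$ with $\mathbb C$, and consider

$$f(x,w)=w^1x+w^2,\qquad h(x)=(x^2,x^3), \tag{17}$$

where the state $x$ and the two input components $w^1,w^2$ are complex numbers of modulus at most 3.

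**Theorem 4.** (Non-density in $C^1$ for linear gains) System (17) is i-IOSS. No system sufficiently close to it in the $C^1$ norm is exp-i-IOSS with linear gains.

*Proof:* The map $h$ is continuous and injective on a compact set. Hence $|x-z|\le\alpha_2(|h(x)-h(z)|)$ for some $\alpha_2\in\mathcal K$, which gives (2).

Let $(\tilde f,\tilde h)$ be $C^1$-close to (17). Suppose that $\tilde h$ embeds the disc $|x|\le2$. Embeddings form a $C^1$-open set, so some smooth map close to $h$ also embeds this disc. Now $|h|^2=|x|^4+|x|^6$ crosses the value 2 transversally, and only at $|x|=1$. For the smooth embedding, the preimage of the closed ball of radius $\sqrt2$ is therefore a disc whose boundary is $C^1$-close to the unit circle. Its image is a smooth properly embedded disc bounded by a trefoil, which is impossible.

So $\tilde h$ fails to be injective or fails to be an immersion on $|x|\le2$. That is, there are $c\in\mathbb C$, $s\ge0$ and a unit vector $d$, with $|c\pm sd|\le2$, for which one of the following holds:

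- $s>0$ and $\tilde h(c+sd)=\tilde h(c-sd)$;
- $s=0$ and $\partial_x\tilde h(c)d=0$.

Consider the following equations in $w$:

$$\frac{\tilde f(c+sd,w)+\tilde f(c-sd,w)}2=c,\qquad\frac12\int_{-1}^1\partial_x\tilde f(c+\tau sd,w)\,d\;\mathrm d\tau=d.$$

For (17) they read $(w^1-1)c+w^2=0$ and $(w^1-1)d=0$. This affine system has an inverse bounded uniformly in $c$ and $d$. By Brouwer's theorem, the perturbed equations have a solution $w$ near $(1,0)$. Apply it as a constant input.

If $s>0$, then $c\pm sd$ are distinct equilibria with the same output, and the system is not i-IOSS. If $s=0$, then $c$ is an equilibrium with $\partial_x\tilde f(c,w)d=d$ and $\partial_x\tilde h(c)d=0$. Apply (2) with linear gains to the trajectories from $c$ and $c+\tau d$, divide by $\tau$, and let $\tau\downarrow0$. This gives $1\le C\varrho^t$ for all $t$, a contradiction. ∎

System (17) is exp-i-IOSS in the weaker sense of Definition 1, because one measurement determines its state. The obstruction here concerns only the gain, whereas Theorem 2 also concerns the rate.

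## VII. Discussion

The logarithm in Theorem 2c) cannot be replaced by an arbitrarily slowly growing function, even if the example is changed. To see this, fix the dimensions and the compact sets. The smooth i-IOSS systems form a separable space in the $C^2$ norm. Take a dense sequence with ambiguities $D_n$. Each $D_n(t,0)$ tends to zero, so a diagonal argument gives one $\varphi\in\mathcal L$ such that, for each $n$, $D_n(t,0)\le\varphi(t)$ for all large $t$. Thus systems with some fixed rate $\varphi$ are always dense. In the setting of Theorem 2, no such rate is $O(1/\log t)$. We do not know the best possible $\varphi$.

The proof of Theorem 2 needs closeness in $C^2$, because passing from states to centers and spreads costs one derivative. Whether exp-i-IOSS systems with nonlinear gains are dense in $C^1$ or $C^0$ is not settled here. Theorem 2 also does not say that the nearby systems are detectable. It says that each of them is either undetectable or slowly detectable.

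Finally, the lower bounds are worst-case bounds over the inputs, as is the i-IOSS property itself. The example has more inputs than outputs, so it lies outside the setting in which [15] proves generic observability. Additional sensors or restrictions on the inputs may restore an exponential rate where a small change of the model cannot.

## VIII. Conclusion

We constructed a smooth i-IOSS system that cannot be approximated in $C^2$ by exp-i-IOSS systems. Its neighbors of class $C^3$ obey logarithmic lower bounds on convergence and noise sensitivity. MHE with a quadratic cost and a filtering or smoothing prior is not RGAS uniformly in the known inputs on any of its neighbors. Exponential detectability is therefore a real restriction in the theory of MHE, and smooth approximation does not remove it. It remains to identify structured classes of systems for which density does hold.

## Appendix: A Compactness Lemma and Its Proof

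**Lemma 6.** Let $f$ be globally Lipschitz with values in a compact box $\mathbb X$. Suppose that $f$ is unchanged when its argument is projected onto the compact box $\mathbb X\times\mathbb W$, and that $h$ is a coordinate function. If $D(t,0)\to0$, then the system is i-IOSS for all states and inputs.

*Proof:* Define $D^+(t,\delta)$ as in Definition 2, but also allow the two inputs to differ by at most $\delta$. It is bounded and nonincreasing in $t$. For fixed $t$, compactness gives $D^+(t,\delta)\to D(t,0)$ as $\delta\to0$. Put

$$\alpha_0(\delta)=\sup_t\big(D^+(t,\delta)-D(t,0)\big).$$

For any $t_0$, the terms with $t\ge t_0$ are at most $D^+(t_0,\delta)$, and the finitely many other terms tend to zero with $\delta$. Since $D(t_0,0)\to0$, it follows that $\alpha_0(\delta)\to0$ as $\delta\to0$.

Now take any two trajectories whose inputs and outputs differ by at most $\delta$ up to time $t\ge1$, and put $\rho=|x_0-z_0|$. Projecting their initial states and inputs onto the boxes does not change the later states and does not increase these differences. Hence

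$$|x_t-z_t|\le D(t,0)+\alpha_0(\delta).$$

Lipschitz continuity also gives $|x_t-z_t|\le L^t(\rho+\delta)$ for some $L\ge1$. Put

$$\mu_0(\rho)=\sup_t\min\{D(t,0),\ L^t\rho\},$$

which tends to zero with $\rho$. Combining the two bounds yields

$$\begin{aligned}|x_t-z_t|&\le\min\{D(t,0),L^t\rho\}+\min\{D(t,0),L^t\delta\}+\alpha_0(\delta)\\&\le\sqrt{\mu_0(\rho)D(t,0)}+\mu_0(\delta)+\alpha_0(\delta).\end{aligned}$$

The functions $\mu_0$ and $\alpha_0$ are bounded and nondecreasing and tend to zero at the origin, so they have majorants in $\mathcal K$. The sequence $D(t,0)$ has a majorant in $\mathcal L$. Adding $2^{-t}\rho$ to cover $t=0$ gives (2). ∎
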